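\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[mathscr]{eucal}

\newcommand{\id}{\openone}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\ket}[1]{|{#1}\rangle}
\newcommand{\mean}[1]{\langle{#1}\rangle}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\e}{{\rm e}}
\newcommand{\sK}{{\mathscr K}}
\newcommand{\sL}{{\mathscr L}}
\newcommand{\sV}{{\mathscr V}}
\newcommand{\sM}{{\mathscr M}}
\newcommand{\sH}{{\mathscr H}}
\newcommand{\sA}{{\mathscr A}}
\newcommand{\sC}{{\mathscr C}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal quantum learning with limited quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A machine is trained on $n$ copies of each of two unknown states of rank at most $r$ in dimension~$d$. It must later classify one system prepared in either state with equal probability. Between training and classification it may keep any amount of classical information, but only $q$ qubits. We determine its minimum worst-case excess risk, up to universal constant factors, for {\em all} $n$, $q$, $r$ and $d$. The answer is $\min\{1,\,r/\sqrt n+\delta/(1+q/q_0)^2\}$, where $\delta=\min\{1,\sqrt{rd/n}\}$ and $q_0=r^2\log(2d/r)$. A quantum memory smaller than $q_0$ is thus worth at most a constant factor, whereas a larger one closes the gap to the fully quantum machine at the Heisenberg rate $1/q^2$. For pure states, of order $\min\{n,d\}^{1/4}\log d$ qubits do as well, up to a constant, as storing the whole training set. The machine that attains the bound converts ordinary copies into a reference frame for their unknown support. The converse shows that a small memory behaves as a polynomial of low degree in the unknown states, and holds for arbitrary collective training operations.
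\end{abstract}

\maketitle

A learner is useful because it can dispose of its examples. It keeps a summary of them, and acts on this summary when a new case turns up. If the examples are quantum systems, the summary can have a classical part, which is cheap to preserve, and a quantum part, which is not. It is then natural to ask how large the quantum part has to be.

We address this question for binary classification. The training set (TS) consists of $n$ labeled copies of each of two unknown states, and the task is to label a further system prepared in one of them. Performance is measured by the excess risk, i.e., by how much the error probability exceeds that of an observer who knows both states~\cite{helstrom,guta}. The best one can do is to store the entire TS and measure it together with the new system, as a programmable discriminator does~\cite{bergou,hayashi,fanizza}. At the other extreme, one measures the TS at once and keeps only the outcome. Sent\'{\i}s, Calsamiglia, Mu\~noz-Tapia and Bagan~\cite{sentis} found that for uniformly distributed pure qubit states the two extremes perform exactly alike, and they asked what happens in higher dimensions. Classical memory is also known to suffice for non-signaling machines in the limit of many test systems~\cite{monras}. On the other hand, for several tasks with quantum outputs, measuring first is known to cost a factor of the dimension in the number of copies~\cite{li}.

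Much less is known about the range between the extremes. The closest result is due to Yu and Hao~\cite{yuhao}, who use the same memory model as we do for the task of learning to decode a qubit. For training states of rank $r\ll d$ and a fixed target fidelity, they show that $o(r^2\log(d/r))$ qubits give no asymptotic advantage, while a register of order $r^2\log(d/r)$ lowers the number of copies from order $rd$ to order $r^2$. This memory scale was thus identified by them. Their analysis has additive errors that need not resolve a vanishing infidelity, and it does not determine how performance depends on the memory beyond that scale.

Here we obtain the whole trade-off for classification, in the worst case over pairs of equiprobable states of rank at most $r$, and up to universal constants. There are no logarithmic gaps and no asymptotic assumptions. The excess risk is the sum of two terms. The first is that of the programmable discriminator, and is independent of the dimension. The second is the price of a limited memory. Beyond the scale above, it falls as the inverse {\em square} of the number of qubits.

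This exponent is not the one that stored examples would give, since the worst-case excess risk decreases only as the inverse square root of their number. Inverse-square laws are familiar from the alignment of reference frames~\cite{frames,kahn} and from the storage of unitaries and isometries~\cite{yang,yoshida}. In those problems, however, the unknown transformation can be applied to an entangled probe of one's choice. A learner has only independent copies. We show that a Heisenberg-limited frame can nevertheless be extracted from them by a heralded operation. We then show that no machine does better, even if it spends arbitrarily many classical bits on an estimate of the states and uses its qubits only to correct that estimate.

We first state the result, then construct the machine, and finally prove its optimality. Four lemmas used along the way are proved in Sec.~Methods.

\section*{Results}

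\textbf{Machines with limited memory}.
Let $\rho_0$ and $\rho_1$ be states on $\C^d$ of rank at most $r$. A $q$-qubit learning machine (LM) applies a quantum instrument to the TS $\rho_0^{\otimes n}\otimes\rho_1^{\otimes n}$. The instrument outputs an unrestricted classical outcome $c$ and a register of dimension $D=2^q$. When the data system arrives, in state $\rho_0$ or $\rho_1$ with equal probability, a measurement $\{E_c,\id-E_c\}$ on the register and the data system gives the label, $0$ or $1$. The workspace used within either stage is not limited.

For a given TS, the machine acts on the data system as some effective measurement $\{E,\id-E\}$. By Helstrom's formula its excess risk is $\ell_\Gamma(E)/2$, where $\Gamma=\rho_0-\rho_1$ and
\begin{equation}\label{loss}
\ell_\Gamma(E)=\max_{0\le E'\le\id}\tr[\Gamma(E'-E)]
=\sum_{\gamma_i>0}\gamma_i\mean{u_i|\id-E|u_i}+\sum_{\gamma_i<0}|\gamma_i|\mean{u_i|E|u_i}.
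\end{equation}
Here $\gamma_i$ and $u_i$ are the eigenvalues and eigenvectors of $\Gamma$. We call $\ell_\Gamma$ the loss, and use it for any Hermitian $\Gamma$. Let $R(n,q)$ be the infimum over $q$-qubit LMs of the largest excess risk over all such pairs of states. It is non-increasing in $n$ and $q$, and non-decreasing in $r$.

Throughout, $\log$ is to base $2$, and $\lesssim$, $\gtrsim$ and $\asymp$ hide positive universal constants. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_1$ for the trace norm. The projector on a subspace $\sV$ is $P_\sV$.

\begin{theorem}\label{main}
For all integers $d\ge2$, $1\le r\le d$, $n\ge1$ and $q\ge0$,
\begin{equation}\label{law}
R(n,q)\asymp\min\left\{1,\ \frac{r}{\sqrt n}+\frac{\delta}{t^2}\right\},
\end{equation}
where
\begin{equation*}
\delta=\min\left\{1,\sqrt{\frac{rd}{n}}\right\},\qquad t=1+\frac{q}{q_0},\qquad q_0=r^2\log\frac{2d}{r}.
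\end{equation*}
\end{theorem}

\textbf{The training set as light pulses}.
For a matrix $\Phi$, let $\ket\Phi$ be the coherent state with one bosonic mode per entry and amplitudes $\Phi$. We call it a pulse. A pulse factorizes over any orthogonal decomposition of the space of matrices. Heterodyning it returns $\Phi$ plus a matrix of independent standard complex Gaussians. Counting its photons leaves a Poisson number, of mean $\|\Phi\|^2$, of copies of the bipartite vector $\Phi/\|\Phi\|$.

Write $\rho_i=\Psi_i\Psi_i^\dagger$ with $\Psi_i$ of size $d\times r$. Put $s=2r$, $\Psi=(\Psi_0,\Psi_1)$ and $\Sigma={\rm diag}(\id_r,-\id_r)$, so that $\|\Psi\|^2=2$ and $\Gamma=\Gamma(\Psi)\equiv\Psi\Sigma\Psi^\dagger$. For any $\Psi'$ of the same size,
\begin{equation}\label{lip}
\ell_{\Gamma(\Psi)}(E)\le\ell_{\Gamma(\Psi')}(E)+4\|\Psi-\Psi'\| .
\end{equation}
Indeed, the two losses differ by at most $\|\Gamma(\Psi)-\Gamma(\Psi')\|_1\le2\sqrt2\,y+y^2$, where $y=\|\Psi-\Psi'\|$. This settles the case $y\le1$, and the left-hand side never exceeds $2$.

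We use the random purification theorem of Tang, Wright and Zhandry~\cite{twz} (see also Theorem~1.1 of Ref.~\cite{pstw}): {\em for all $M,d,r$ there is a channel that maps $\rho^{\otimes M}$, for every $\rho$ of rank at most $r$ on $\C^d$, to $M$ copies of one purification of $\rho$ in $\C^d\otimes\C^r$, averaged over a Haar-random unitary on $\C^r$.} Apply it to a Poisson number, of mean $n/4$, of copies of each state. More than $n$ copies of a state are requested with probability at most $2\e^{-n/2}\lesssim n^{-1/2}$, so we may ignore this event in proving the upper bound. The Haar average includes a uniform phase. The output is therefore a mixture of the pulses $\ket{\sqrt{n/4}\,(\Psi_0U_0,\Psi_1U_1)}$, and all its terms have the same $\Gamma$. After beam splitting, it suffices to design a machine that works for every $\Psi$ with $\|\Psi\|^2=2$ when given
\begin{equation*}
\mbox{four copies of }\ \ket{\sqrt w\,\Psi},\qquad w=n/16 .
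\end{equation*}

The simplest option is an estimate-and-discriminate (E\&D) machine, which amounts to tomography through purification~\cite{pstw}. It heterodynes one pulse to get an estimate $\hat\Psi$ and uses the Helstrom measurement of $\Gamma(\hat\Psi)$. Since $\E\|\hat\Psi-\Psi\|^2=ds/w$, Eq.~(\ref{lip}) bounds its loss by $4\delta_1$, where
\begin{equation}\label{ED}
\delta_1=\min\{\sqrt2,\|\hat\Psi-\Psi\|\},\qquad \E\delta_1\lesssim\delta .
\end{equation}

The other simple option is to keep a pulse and measure the sign of
\begin{equation}\label{swap}
O=\frac1w\sum_{i,u,u'}\Sigma_{ii}\,a^\dagger_{u'i}a_{ui}\otimes|u\rangle\langle u'|
\end{equation}
on the pulse and the data system, answering $0$ if the result is positive. Here $a_{ui}$ annihilates a photon in mode $(u,i)$. This is a signed sum of swaps, like the generator used in density matrix exponentiation~\cite{lmr}. To fit part of a pulse in a finite register we need a cutoff. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$.

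\begin{lemma}\label{Lswap}
Let $\Psi^\circ$ and $\Psi'$ be matrices of equal size with $s$ columns, and $\|\Psi^\circ\|^2=2$. Let $\hat N$ count the photons in a subspace of modes, and let $\Psi''$ be the component of $\Psi'$ in that subspace. For $k\ge1$, put $\xi=\chi(\hat N/k)\ket{\sqrt w\,\Psi'}$. If $E$ is the effective measurement given by the sign of $O$ in the state $\xi/\|\xi\|$, then
\begin{equation*}
\|\xi\|^2\,\ell_{\Gamma(\Psi^\circ)}(E)\lesssim\frac{s}{\sqrt w}+\|\Psi'-\Psi^\circ\|+\frac{\|\Psi''\|}{k}.
\end{equation*}
\end{lemma}

\textbf{A reference frame for an unknown subspace}.
The bright part of a pulse is expensive to store because it occupies an unknown subspace. If we had coordinates on that subspace, a classical description would do. The next lemma supplies coordinates in the form of a quantum state.

\begin{lemma}\label{Lframe}
Let $\C^d=\sK\oplus\sL$ be a known orthogonal decomposition, and let $1\le j\le s\le m$ be integers. There is a register $\sM$ of dimension at most $\binom{ds+2ms}{2ms}$, with unit vectors $\tau_Q\in\sM$ labeled by the isometries $Q:\C^j\to\sL$, for which the following hold.

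(i) A fixed heralded operation acts on two copies of any pulse $\ket\Phi$, where $\Phi:\C^j\to\sL$. It can succeed only if $\Phi$ has rank $j$. Its output is then a mixture of the states $\tau_Q\otimes\ket{Q^\dagger\Phi}$, where $Q$ has the same range as $\Phi$. If $\Phi^\dagger\Phi\ge16m\id$, it fails with probability at most $\e^{-m}$.

(ii) A fixed channel acts on the register and the data system. With $\tau_Q$ in the register, it induces a channel $\sC_Q$ from $\C^d$ to $\C^d\oplus\C^j$ that approximates the isometry $I_Q=(\id-QQ^\dagger)\oplus Q^\dagger$. Namely, if $\|\Psi\|^2=2$ and $\Delta=P_\sL\Psi$, then
\begin{equation}\label{frame}
\big\|\sC_Q[\Gamma(\Psi)]-\Gamma(I_Q\Psi)\big\|_1\le30\,\frac{s^2}{m^2}\,\|\Delta\|+4\sqrt{\frac sm}\,\|(\id-QQ^\dagger)\Delta\| .
\end{equation}
\end{lemma}

The machine never learns $Q$. What matters is that the same $Q$ is applied to the training pulse and, later, to the data system.
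\\

\textbf{The optimal LM}.
Fix an integer $m\ge s$ and let $k=1200\,sm$. Training has four steps. If step 3 or step 4 reports a failure, the machine falls back on the E\&D rule of step 1.

1. {\em Estimate.} Heterodyne the first pulse to obtain $\hat\Psi$. Let $\sK$ be the range of $\hat\Psi$, and put $\sL=\sK^\perp$, $\Delta=P_\sL\Psi$ and $\Phi=\sqrt w\,\Delta$. Then $\|\Delta\|\le\delta_1$, and each remaining pulse factorizes as $\ket{\sqrt w\,P_\sK\Psi}\otimes\ket\Phi$.

2. {\em Separate bright from faint.} Count the photons in the factor $\ket\Phi$ of the second pulse and keep only the $\C^s$ part of each. Apply random purification to these parts, with a purifying system of dimension $s$. This yields the pulse of the $s\times s$ matrix $\Phi'=U(\Phi^\dagger\Phi)^{1/2}$, for a random unitary $U$. Heterodyne it to get $Z=\Phi'+\Xi$. Let $P$ project on the right singular vectors of $Z$ with singular value above $8\sqrt m$. Let $j$ be its rank and $P^\perp=\id-P$.

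3. {\em Extract a frame.} Apply Lemma~\ref{Lframe}(i) to the factors $\ket{\Phi P}$ of the last two pulses, and store $\tau_Q$. On success, the range of $Q$ is the range $\sV$ of $\Phi P$. If $j=0$, skip this step and set $Q=0$.

4. {\em Record the rest.} Heterodyne $\ket{Q^\dagger\Phi P}$ and the factor $\ket{\sqrt w\,P_\sK\Psi}$ of the fourth pulse. On its factor $\ket{\Phi P^\perp}$, apply the filter whose Kraus operator for success is $\chi(\hat N/k)$, and store the result.

To classify, the machine sends the data system through $\sC_Q$. It prepares pulses with the amplitudes recorded in step~4, joins them to the stored pulse, and measures the sign of $O$, with $\C^d\oplus\C^j$ in place of $\C^d$.

Let us bound the loss. The assembled pulse is a filtered version of $\ket{\sqrt w\,\Psi'}$, where
\begin{equation*}
\Psi'=(P_\sK\Psi+\Delta P^\perp)\oplus Q^\dagger\Delta P+\mbox{noise}.
\end{equation*}
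The noise occupies at most $2s^2$ modes, so its mean norm is at most $\sqrt2\,s/\sqrt w$. Apart from the noise, $\Psi'-I_Q\Psi$ equals $P_\sV\Delta P^\perp\oplus(-Q^\dagger\Delta P^\perp)$. Moreover, $\|(\id-QQ^\dagger)\Delta\|\le\|\Delta P^\perp\|$. Replacing $\sC_Q$ by $I_Q$ changes the loss by at most the right-hand side of Eq.~(\ref{frame}). Hence, by Lemma~\ref{Lswap} with $\Psi^\circ=I_Q\Psi$, the mean loss given $\hat\Psi$, $U$ and $\Xi$ is at most a constant times
\begin{equation}\label{budget}
\delta_1\Big(p_{\rm fail}+\frac{s^2}{m^2}\Big)+\Big(\sqrt{\frac sm}+\frac1k\Big)\|\Delta P^\perp\|+\|P_\sV\Delta P^\perp\|+\frac{s}{\sqrt w}.
\end{equation}
In Sec.~Methods we check that, given $\hat\Psi$, the bounds
\begin{equation}\label{good}
p_{\rm fail}\le2\e^{-m},\qquad\|\Delta P^\perp\|\le12\sqrt{\frac{sm}{w}},\qquad\|P_\sV\Delta P^\perp\|\le\frac{3\|\Xi\|}{\sqrt w}
\end{equation}
hold except on an event of probability at most $\e^{-m}$. On that event, (\ref{budget}) is still $\lesssim\delta_1+s/\sqrt w$. We now average, using $\E\|\Xi\|\le s$, $\e^{-m}\le s^2/m^2$ and Eq.~(\ref{ED}). The excess risk is
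\begin{equation}\label{upper}
\lesssim\frac{r}{\sqrt n}+\delta\,\frac{s^2}{m^2}.
\end{equation}

The stored pulse has at most $k$ photons in at most $ds$ modes. Together with the frame, it fits in dimension
\begin{equation*}
\binom{ds+k}{k}^2\le\big[\e(1+d/s)\big]^{2k}\le(2d/r)^{6k}\le2^{\,30000\,(m/s)q_0}.
\end{equation*}
If $q\ge30000\,q_0$ we take $m=s\lfloor q/(30000\,q_0)\rfloor$, so that $m/s\asymp t$. Otherwise $t$ is bounded and the E\&D machine suffices. As the excess risk never exceeds $1$, this proves the upper bound in Eq.~(\ref{law}).
\\

\textbf{A hard family of states}.
We turn to the converse. Put
\begin{equation*}
d'=d-r,\qquad N=rd',\qquad K=d'/r,
\end{equation*}
and assume for now that $K\ge K_0$, a sufficiently large universal constant. Choose $0<\kappa<1$ and let $v=1/(1-\kappa)$. Draw a $d'\times r$ matrix $g$ with independent centered complex Gaussian entries of variance $v$. The matrix $x=g/\sqrt{vd'}$ is close to the isometry $V$ in its polar decomposition $x=V|x|$, because
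\begin{equation}\label{flat}
\E\|x-V\|^2\le\E\|x^\dagger x-\id\|^2=r/K .
\end{equation}
On $\C^d=\C^r\oplus\C^{d'}$, consider the pair of states given by
\begin{equation}\label{family}
\Psi_{0/1}=\frac{1}{\sqrt{r+\eta^2\|x\|^2}}\begin{pmatrix}\id_r\\ \pm\eta x\end{pmatrix},\qquad\eta=\sqrt{\frac{\kappa vN}{8n}} .
\end{equation}
Our choices will always satisfy $\eta\le1$.

This TS can be produced from the single pulse $\ket{\sqrt\kappa\,g}$. Stack the known pulse $\ket{\sqrt{8n/r}\,\id_r}$ on top of it and count photons. One obtains a Poisson number, of mean at least $8n$, of copies of the vector $\Psi_0$, and a known unitary turns $\Psi_0$ into $\Psi_1$. Fewer than $2n$ copies appear with probability at most $4^n\e^{-4n}\le\e^{-2n}$.

Any LM thus defines an instrument on $\ket{\sqrt\kappa\,g}$, whose excess risk is larger by at most $\e^{-2n}$. Rounding the $E_c$ to a finite net changes the risk by an arbitrarily small amount, so we may assume finitely many outcomes. We then refine them into countably many, each with a single Kraus operator $M_c$. The functions
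\begin{equation*}
h_c(g)=(1-\kappa)^{N/2}\,\e^{\kappa\|g\|^2/2}M_c\ket{\sqrt\kappa\,g}\in\C^D
\end{equation*}
are holomorphic in $g$. Let $d\gamma=\pi^{-N}\e^{-\|g\|^2}dg$ be the standard Gaussian measure. The joint distribution of $g$ and $c$ is $\|h_c(g)\|^2d\gamma$, and the register is left in the state $h_c/\|h_c\|$.

The block of $2E_c-\id$ that maps $\C^D\otimes\C^r$ to $\C^D\otimes\C^{d'}$ is a contraction $Y_c^0$. Complete it to the isometry $Y_c=(\id-Y_c^{0\dagger}Y_c^0)^{1/2}\oplus Y_c^0$ into $\C^D\otimes\C^d$. Let $\phi=r^{-1/2}\sum_i\ket i\ket i$. We call its two factors the input and the reference, and let $Y_c$, $x$ and $V$ act on the input. Define
\begin{equation}\label{eps}
\varepsilon=\sum_c\int\big\|(Y_c-x)(h_c\otimes\phi)\big\|^2d\gamma .
\end{equation}
This is small only if the machine applies $x$ coherently, without disturbing its register. A good classifier has to do so. We show in Sec.~Methods that the worst-case excess risk $R$ of the LM obeys
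\begin{equation}\label{reduction}
R\ge\frac{\eta}{24}\Big(\varepsilon-\frac{34}{K}\Big)-\e^{-2n}.
\end{equation}

\textbf{Optimality of the LM}.
We bound $\varepsilon$ by viewing the register state as a wave function of the unknown matrix. The space $L^2(\gamma)$ is the Fock space of two commuting families of modes,
\begin{equation*}
a_{ui}=\frac{\partial}{\partial g_{ui}},\qquad b_{ui}=\frac{\partial}{\partial\bar g_{ui}},\qquad g_{ui}=a^\dagger_{ui}+b_{ui},
\end{equation*}
where the last identity is Gaussian integration by parts. Their number operators $N_a$ and $N_b$ measure the Hermite degree in $g$ and in $\bar g$. Our first tool is an uncertainty relation of the Wigner--Araki--Yanase kind~\cite{ozawa}, in which a matrix of number operators replaces the conserved charge.

\begin{lemma}\label{Lunc}
Let $\sM$ be any Hilbert space and $Y:\sM\otimes\C^r\to\sM\otimes\C^d$ an isometry independent of $g$. Let $G\in L^2(\gamma)\otimes\sM$ be a unit vector in which $\mean{N_a}\le N/100$ and $\mean{N_b}\le N/100$. Then $e_1=\|(Y-x)(G\otimes\phi)\|$ and $e_2=\|(x-V)(G\otimes\phi)\|$ satisfy
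\begin{equation*}
e_1+e_2\ge\frac{r^2}{400\,(r^2+\mean{N_a})}.
\end{equation*}
\end{lemma}

The function $h=(h_c)_c$ is a unit vector with $N_b=0$. Since $\sum_cM_c^\dagger M_c=\id$, its component of degree $i$ has squared norm $(1-\kappa)^N\kappa^i\binom{N+i-1}{i}$. This is a negative binomial distribution, with factorial moments
\begin{equation}\label{negbin}
\mean{N_a(N_a-1)\cdots(N_a-l+1)}_h=(\kappa v)^l\,N(N+1)\cdots(N+l-1).
\end{equation}
Choose first $\kappa v=1/K$, so that $\mean{N_a}=r^2$ and $\eta=r/\sqrt{8n}$. Lemma~\ref{Lunc}, with $G=h$ and $Y=\bigoplus_cY_c$, gives $\sqrt\varepsilon\ge1/800-K^{-1/2}$. By Eq.~(\ref{reduction}), $R\gtrsim r/\sqrt n$ whenever $n/r^2$ exceeds a large constant. Monotonicity in $n$ then yields
\begin{equation}\label{low1}
R(n,q)\gtrsim\min\{1,r/\sqrt n\}\qquad\mbox{for every }q .
\end{equation}
The assumption $K\ge K_0$ is removed from this bound at the end of Sec.~Methods.

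For the second term of Eq.~(\ref{law}) we need a constant $\kappa$. The degree of $h$ is then of order $N$, and Lemma~\ref{Lunc} applied to $h$ is too weak. This is where the size of the memory enters. In the spirit of the polynomial method~\cite{beals}, we replace $h$ by a function of low degree in $g$. The dependence on the TS is moved into the degree in $\bar g$, to which Lemma~\ref{Lunc} is insensitive.

\begin{lemma}\label{Ldeg}
Let $\kappa=10^{-3}$, $K\ge K_0$, $t\le K^{1/4}$ and $\omega=10^{-6}/t$. If a $q$-qubit LM has $\varepsilon\le\omega^2/2$, then there are $G$ and $Y$ that satisfy the hypotheses of Lemma~\ref{Lunc}, with
\begin{equation*}
e_1\le5\omega,\qquad e_2\le\omega,\qquad\mean{N_a}\le66\,r^2t .
\end{equation*}
\end{lemma}

For such a pair Lemma~\ref{Lunc} would give $6\omega\ge1/(26800\,t)$, which is false. Hence $\varepsilon>\omega^2/2$. Suppose that $n\ge N$, so that $\eta\le1$ and $\eta\asymp\delta$. Because $t^2\le\sqrt K$, the term $34/K$ in Eq.~(\ref{reduction}) is at most $\omega^2/4$ for large $K_0$. The term $\e^{-2n}$ is also negligible, since $\eta/t^2\gtrsim r/\sqrt n$ and $n\ge K_0$. We conclude that
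\begin{equation}\label{low2}
R(n,q)\gtrsim\delta/t^2 .
\end{equation}
The same holds for $n<N$ by monotonicity. Finally, if $K<K_0$ or $t>K^{1/4}$, then $\delta/t^2\le\sqrt{K+1}\,r/(t^2\sqrt n)\lesssim r/\sqrt n$, and Eq.~(\ref{low2}) follows from Eq.~(\ref{low1}). Together, Eqs.~(\ref{low1}) and~(\ref{low2}) complete the proof of Theorem~\ref{main}.

\section*{Discussion}

We have determined, up to universal constants, what each amount of quantum memory is worth in binary classification. For $n\ge r^2$ the result can be written as
\begin{equation*}
R(n,q)\asymp\frac{r}{\sqrt n}\left[1+\frac{\sqrt\Lambda}{(1+q/q_0)^2}\right],\qquad\Lambda=\frac{\min\{n,rd\}}{r^2}.
\end{equation*}
A purely classical memory comes within a constant factor of the programmable discriminator precisely when $\Lambda$ is bounded. This includes qubits, in line with Ref.~\cite{sentis}, and also unrestricted mixed states in any dimension. When $\Lambda$ is large, the memory needed to come within a fixed factor is of order $q_0\Lambda^{1/4}$. For pure states and $n\le d$ this is $n^{1/4}\log d$ qubits, the size of about $n^{1/4}$ of the $2n$ training systems.

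One can also fix a small target excess risk $\epsilon$ and solve for the size of the TS. If $t\sqrt\epsilon$ is below a small constant, the number of copies needed is of order $(r^2+rd/t^4)/\epsilon^2$. If it is above a large constant, the number is of order $r^2/\epsilon^2$. Thus, for fixed $r$ and $\epsilon$, enlarging the memory by a constant factor around $q_0/\sqrt\epsilon$ takes the cost of training from linear in $d$ to independent of $d$.

Our figure of merit is the worst case. For large $n$ the hard pairs are nearly identical, and this is why the risk decays as $n^{-1/2}$, whereas the average over pure qubit states in Ref.~\cite{sentis} decays as $1/n$. We have not tried to optimize the constants, and Theorem~\ref{main} does not imply exact equalities such as the one found there. Nor do we make any claim about gate complexity.

A machine with classical memory can be used any number of times, while we have analyzed a single classification. It would be interesting to know how fast the frame of Lemma~\ref{Lframe} wears out under repeated use, and whether the same inverse-square law governs the decoding problem of Ref.~\cite{yuhao}.

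\section*{Methods}

\subsection*{Classification with a filtered pulse (Lemma~\ref{Lswap})}

Consider first the unfiltered pulse $\ket\Phi$, with $\Phi=\sqrt w\,\Psi'$ and columns $\Phi_i$. For a unit vector $\psi$, put $c_i^\dagger=\sum_u\psi_ua^\dagger_{ui}$. Then
\begin{equation*}
O\,(\ket\Phi\otimes\psi)=\frac1w\sum_i\Sigma_{ii}\,c_i^\dagger\ket\Phi\otimes\Phi_i .
\end{equation*}
The vectors $(c_i^\dagger-\mean{\Phi_i|\psi})\ket\Phi$ are displaced one-photon states of orthogonal modes, hence orthonormal. Therefore
\begin{equation*}
\big\|[O-\Gamma(\Psi')](\ket\Phi\otimes\psi)\big\|^2=\|\Psi'\|^2/w .
\end{equation*}
Let $\psi$ be an eigenvector of $\Gamma(\Psi')$ with eigenvalue $\gamma_i\ne0$. By Chebyshev's inequality the wrong label has probability at most $\min\{1,\|\Psi'\|^2/(w\gamma_i^2)\}\le\|\Psi'\|/(\sqrt w\,|\gamma_i|)$. There are at most $s$ nonzero eigenvalues, so $\ell_{\Gamma(\Psi')}(E)\le s\|\Psi'\|/\sqrt w$. With Eq.~(\ref{lip}) we get
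\begin{equation}\label{unfiltered}
\ell_{\Gamma(\Psi^\circ)}(E)\le3s/\sqrt w+4\|\Psi'-\Psi^\circ\| ,
\end{equation}
since either $\|\Psi'\|\le3$ or the right-hand side exceeds $2$.

By the second expression in Eq.~(\ref{loss}), $\|\xi\|^2\ell_{\Gamma(\Psi^\circ)}(E)$ is a positive semidefinite quadratic form in $\xi$. Its square root thus obeys the triangle inequality. Write $\chi(y)=\int\hat\chi(\theta)\e^{i\theta y}d\theta$. The filtered state is then a superposition of pulses,
\begin{equation*}
\xi=\int\hat\chi(\theta)\,\ket{\sqrt w\,[\Psi'+(\e^{i\theta/k}-1)\Psi'']}\,d\theta .
\end{equation*}
Applying Eq.~(\ref{unfiltered}) to each of them bounds that square root by
\begin{equation*}
\int|\hat\chi(\theta)|\left(\frac{3s}{\sqrt w}+4\|\Psi'-\Psi^\circ\|+\frac{4|\theta|\,\|\Psi''\|}{k}\right)^{1/2}d\theta .
\end{equation*}
The lemma follows because $\hat\chi$ is a fixed rapidly decreasing function.

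\subsection*{Operations inside an unknown subspace}

We need a standard consequence of Schur--Weyl duality~\cite{goodman}. It has been used in similar ways to invert isometries~\cite{soeda} and to reduce the dimension of low-rank states~\cite{lowe}. For a Young diagram $\lambda$, let $S_\lambda(\sL)\subset\sL^{\otimes|\lambda|}$ be the corresponding irreducible representation of the unitary group of $\sL$. A polynomial representation of ${\rm U}(j)$, and its lift to $\sL$, are
\begin{equation*}
\sA=\bigoplus_\lambda S_\lambda(\C^j)\otimes A_\lambda,\qquad\sA^\uparrow=\bigoplus_\lambda S_\lambda(\sL)\otimes A_\lambda .
\end{equation*}
Both sums run over diagrams with at most $j$ rows, and the $A_\lambda$ are multiplicity spaces. Through its tensor powers, an isometry $Q:\C^j\to\sL$ induces an isometry $Q_*:\sA\to\sA^\uparrow$.

By Schur's lemma, an isometry $T$ that intertwines two polynomial representations has the form $\bigoplus_\lambda\id\otimes T_\lambda$. The same formula defines an isometry $T^\uparrow$ between their lifts, and
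\begin{equation}\label{lift}
T^\uparrow Q_*=Q_*T\qquad\mbox{for every }Q .
\end{equation}
Tensor products and Fock spaces are decomposed into the $S_\lambda$ by combinations of permutations, which commute with tensor powers of $Q$. Hence the lift of a tensor product is the part with at most $j$ rows of the tensor product of the lifts. Likewise, the lift of the Fock space over $\C^j\otimes\C^j$ is the part with at most $j$ rows of the Fock space over $\sL\otimes\C^j$. Equation~(\ref{lift}) says that $T$ can be carried out inside the range of $Q$ without knowing $Q$.

\subsection*{The reference frame (Lemma~\ref{Lframe})}

We assume $j\le\dim\sL$, since otherwise the operation can simply report failure. Let $\sH\subset L^2({\rm U}(j))$ be the closed span of the polynomials in the entries of $W\in{\rm U}(j)$, with the action $(Uh)(W)=h(WU)$. By the Peter--Weyl theorem it is a polynomial representation, which contains $S_\mu(\C^j)$ with multiplicity $\dim S_\mu(\C^j)$. For any polynomial representation $(\pi,\sA)$, the map
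\begin{equation}\label{read}
T_\sA:\ h\otimes\psi\ \longmapsto\ h(W)\,\pi(W)\psi
\end{equation}
is an isometry of $\sH\otimes\sA$ into itself. It is an intertwiner if the group acts on both factors of the input, but only on the first factor of the output. Thus, after lifting, the second output factor is still the explicit space $\sA$.

{\em The frame state.} Let $M=m+j$. For $l=1,\dots,j$, define the orthonormal functions
\begin{equation*}
\varphi_l(\theta)=\sqrt{\frac{2}{M+1}}\sum_{y=1}^M\sin\Big(\frac{\pi ly}{M+1}\Big)\e^{i(m-1+y)\theta}.
\end{equation*}
For $W$ with eigenvalues $\e^{i\theta_1},\dots,\e^{i\theta_j}$, set
\begin{equation*}
f(W)=\frac{\det[\varphi_l(\theta_{l'})]}{\det[\e^{i(j-l)\theta_{l'}}]} .
\end{equation*}
The exponents in the numerator lie between $m$ and $2m+j-1$. By Weyl's character formula, $f$ is therefore a combination of characters with $m\le\mu_j\le\mu_1\le2m$. Let $\sM\subset\sH^\uparrow$ be the part with such diagrams, and let $\tau_Q=Q_*f$. By the Cauchy identity, $\dim\sM$ is at most the number of monomials of degree at most $2mj$ in $dj$ variables, which gives the stated bound.

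By Weyl's integration formula, $|f|^2dW$ is a probability measure, under which the angles have the density $|\det[\varphi_l(\theta_{l'})]|^2/j!$ with respect to the uniform measure. Hence
\begin{equation*}
\E\tr W=\sum_l\int|\varphi_l(\theta)|^2\e^{i\theta}\frac{d\theta}{2\pi}=\sum_{l=1}^j\cos\frac{\pi l}{M+1}.
\end{equation*}
As this measure is invariant under conjugation,
\begin{equation}\label{meanW}
\E W=(1-\epsilon_f)\id,\qquad\E(W-\id)^\dagger(W-\id)=2\epsilon_f\id,\qquad0\le\epsilon_f\le5j^2/m^2 .
\end{equation}

{\em Extraction.} Measure the Young diagram $\lambda$ of the first pulse under the unitary group of $\sL$, and report failure unless $\lambda_j\ge2m$. Success requires $\Phi$ to have rank $j$. Both pulses then lie in the range of $Q_*$, where $Q$ is any fixed isometry onto the range of $\Phi$. By Eq.~(\ref{lift}), we can describe the remaining operations in the coordinates given by $Q$.

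Consider the function
\begin{equation*}
\Omega(W,W')=(\det W)^{2m}f(W'W^{-1}).
\end{equation*}
It has unit norm and is a polynomial in $W'$. It is also a polynomial in $W$, because the product of $\det^{2m}$ and the dual of $S_\mu$ has highest weight $(2m-\mu_j,\dots,2m-\mu_1)$, whose entries are non-negative. So $\Omega\in\sH\otimes\sH$, and it transforms as $\det^{2m}$. If $\lambda_j\ge2m$, then $S_\lambda(\C^j)\cong\det^{2m}\otimes S_{\lambda^-}(\C^j)$, where $\lambda^-$ is $\lambda$ with $2m$ full columns removed. Tensoring with $\Omega$ thus gives an intertwining isometry
\begin{equation*}
S_\lambda(\C^j)\longrightarrow\sH\otimes\sH\otimes S_{\lambda^-}(\C^j).
\end{equation*}
Apply it and keep only the two factors $\sH$, which are in the state $\Omega$. Next apply the map~(\ref{read}) to the first of them and to the second pulse. The result is the function $\Omega(W,W')\ket{WQ^\dagger\Phi}$. Discarding the first factor leaves a Haar mixture, over $W$, of the states $(W^{-1}f)\otimes\ket{WQ^\dagger\Phi}$. After lifting, these are $\tau_{Q'}\otimes\ket{Q'^\dagger\Phi}$ with $Q'=QW^{-1}$, as required.

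{\em Failure probability.} The diagram measured on copies of a state is distributed as the Robinson--Schensted--Knuth shape of a word whose letters are drawn independently from its spectrum (see, e.g., Ref.~\cite{ow}). Our word has Poisson length. It is thus generated on the time interval $[0,1]$ by $j$ independent Poisson processes, whose rates are the eigenvalues of $\Phi^\dagger\Phi$. By Greene's theorem~\cite{greene}, the first $2m$ columns of the shape contain as many boxes as the largest union of $2m$ strictly decreasing subsequences. So $\lambda_j\ge2m$ if the word has $2m$ disjoint subsequences $j,j-1,\dots,1$.

Build these greedily. Let $T_{l,i}$ be the first occurrence of the letter $j+1-i$ after time $\max\{T_{l-1,i},T_{l,i-1}\}$, with $T_{0,i}=T_{l,0}=0$. By the strong Markov property the waiting times are independent exponential variables, each of rate at least $16m$. The final time $T_{2m,j}$ is the maximum, over at most $2^{3m}$ monotone lattice paths, of a sum of at most $3m$ of them. Each waiting time $y$ has $\E\e^{8my}\le2$. Therefore $\Pr(T_{2m,j}>1)\le2^{6m}\e^{-8m}\le\e^{-m}$, which proves (i).

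{\em Use of the frame.} Let $\Pi$ project $\sM\otimes\sL$ on the diagrams with at most $j$ rows. Define an isometry from $\sM\otimes\C^d$ to $\sH^\uparrow\otimes(\C^d\oplus\C^j)$ as follows. On the range of $\Pi$ it is $T_{\C^j}^\uparrow$, whose output lies in $\sH^\uparrow\otimes\C^j$. On the orthogonal complement, which includes $\sM\otimes\sK$, it is the identity. The channel applies this isometry and discards the frame. Let $A$ be the isometry on $\C^d$ obtained by placing $\tau_Q$ in the register, and let $\sV$ be the range of $Q$. Then $A\psi=\tau_Q\otimes\psi$ for $\psi\in\sK$, and $A\psi=Q_*[f(W)WQ^\dagger\psi]$ for $\psi\in\sV$.

It remains to consider a unit vector $\psi\in\sL$ orthogonal to $\sV$. On $S_\mu(\sL)\otimes\sL$, let $X$ be the sum of the swaps of the data system with the $|\mu|$ other factors. This Jucys--Murphy operator equals the content of the added box. The content is $-j$ if the box opens row $j+1$, and at least $m+1-j$ otherwise. So $X+j\ge(m+1)\Pi$. Every swap has zero mean in $\tau_Q\otimes\psi$, and hence $\|\Pi(\tau_Q\otimes\psi)\|^2\le j/m$. It follows that $\|A\psi-\tau_Q\otimes\psi\|\le\sqrt{2j/m}$.

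Let $A_0$ be the isometry that agrees with $A$ on $\sK\oplus\sV$ and maps $\psi$ to $\tau_Q\otimes\psi$ on the complement. Replacing $A$ by $A_0$ changes the image of $\Gamma(\Psi)$, in trace norm, by at most
\begin{equation*}
2\|\Psi\|\,\|(A-A_0)\Psi\|\le4\sqrt{j/m}\,\|(\id-QQ^\dagger)\Delta\| .
\end{equation*}
With $A_0$, the output after discarding the frame is $\E\Gamma\big(I_Q\Psi+(W-\id)Q^\dagger\Delta\big)$, where $W$ has law $|f|^2dW$. By Eq.~(\ref{meanW}), its trace distance from $\Gamma(I_Q\Psi)$ is at most $2\sqrt2\,\epsilon_f\|\Delta\|+2\epsilon_f\|\Delta\|^2\le6\epsilon_f\|\Delta\|$. This proves (ii).

\subsection*{Derivation of Eq.~(\ref{good})}

For an $s\times s$ standard complex Gaussian matrix, $\E\|\Xi\|_\infty\le3\sqrt s$, and the norm exceeds its mean by $y$ with probability at most $\e^{-y^2}$~\cite{davidson}. So $\|\Xi\|_\infty\le4\sqrt m$ except with probability $\e^{-m}$. Assume that this bound holds.

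Since $\Phi$ and $\Phi'=Z-\Xi$ have the same Gram matrix, we have $\|\Phi y\|\ge4\sqrt m\,\|y\|$ on the range of $P$, and $\|\Phi P^\perp\|_\infty\le12\sqrt m$. The first inequality shows that step 3 fails with probability at most $\e^{-m}$. The second gives $\|\Phi P^\perp\|^2\le144\,sm\le k/8$. The filter in step 4 fails with probability at most that of a Poisson variable of mean $k/8$ exceeding $k/2$, which is below $\e^{-k/4}\le\e^{-m}$. This proves the first two bounds.

For the third we may replace $\Phi$ by $\Phi'$, and $\sV$ by the range $\sV'$ of $\Phi'P$. Let $\Pi'$ project on the orthogonal complement of the range of $ZP$. Then $ZP^\perp=\Pi'ZP^\perp$ and $\Pi'\Phi'P=-\Pi'\Xi P$. The second identity gives $\|\Pi'P_{\sV'}\|\le\|\Xi\|/(4\sqrt m)$. Thus
\begin{equation*}
\|P_{\sV'}\Phi'P^\perp\|\le\|\Xi\|+\|P_{\sV'}\Pi'\|\,\|ZP^\perp\|_\infty\le3\|\Xi\| .
\end{equation*}

\subsection*{Derivation of Eq.~(\ref{reduction})}

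Fix $g$ and $c$, and let $\tau=h_c/\|h_c\|$. Let $\sigma_i$ and $\psi_i$ be the singular values and right singular vectors of $x$, and put $y_i=\|(Y_c-V)(\tau\otimes\psi_i)\|\le2$. For the states~(\ref{family}), $\Gamma$ is off-diagonal, with lower block $2\eta x/(r+\eta^2\|x\|^2)$. The conditional excess risk is therefore
\begin{equation*}
R_{g,c}=\frac{\eta}{r+\eta^2\|x\|^2}\sum_i\sigma_i\big(1-{\rm Re}\,\mean{\tau\otimes V\psi_i|Y_c|\tau\otimes\psi_i}\big)=\frac{\eta\sum_i\sigma_iy_i^2}{2(r+\eta^2\|x\|^2)} .
\end{equation*}
Considering separately $\sigma_i\ge1/2$ and $\sigma_i<1/2$, we see that $y_i^2\le2\sigma_iy_i^2+16(\sigma_i-1)^2$. Hence
\begin{equation*}
r\,\|(Y_c-x)(\tau\otimes\phi)\|^2\le\sum_i\big[2y_i^2+2(\sigma_i-1)^2\big]\le4\sum_i\sigma_iy_i^2+34\|x^\dagger x-\id\|^2 .
\end{equation*}
If $\|x\|^2\le2r$, this gives
\begin{equation*}
\|(Y_c-x)(\tau\otimes\phi)\|^2\le\frac{24}{\eta}R_{g,c}+\frac{34}{r}\|x^\dagger x-\id\|^2 .
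\end{equation*}
The same bound holds if $\|x\|^2>2r$, because the left-hand side is then at most $3\|x\|^2/r\le6(\|x\|^2-r)^2/r^2\le6\|x^\dagger x-\id\|^2/r$. We average over $g$ and $c$, and use Eq.~(\ref{flat}) together with $\E R_{g,c}\le R+\e^{-2n}$.

\subsection*{The uncertainty relation (Lemma~\ref{Lunc})}

We may assume $e_2\le1/10$. Let $J$ be the positive operator on $L^2(\gamma)$ and the reference whose matrix elements are $J_{ij}=\sum_ua^\dagger_{ui}a_{uj}$. Note that $\sum_iJ_{ii}=N_a$. Define
\begin{equation*}
z=100\Big(r+\frac{\mean{N_a}}{r}\Big),\qquad\beta=\frac rz,\qquad X=\frac{z}{z+J},\qquad\bar X=\frac1r\sum_iX_{ii}.
\end{equation*}
Both $X$ and $\bar X$ lie between $0$ and $\id$. They commute with $N_a$, with the $b$ modes and with $Y$. The identities below hold on polynomials, and extend by continuity to vectors with finite $\mean{N_a}$ and $\mean{N_b}$. From $\id-X\le J/z$ we get
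\begin{equation}\label{Xbar}
\mean{\id-\bar X}\le\frac{\mean{N_a}}{rz}=\frac1{100}-\beta .
\end{equation}
Put $\zeta=G\otimes\phi$. We estimate the overlap of $V\zeta$ with $(xX-Xx)\zeta$ in two ways.

{\em Upper bound.} Since $Y$ commutes with $X$, we have $xX-Xx=(x-Y)X-X(x-Y)$. Since $Y$ is an isometry, $(x-Y)^\dagger V=(|x|-\id)+Y^\dagger(Y-V)$, and so $\|(x-Y)^\dagger V\zeta\|\le e_1+2e_2$. It follows that
\begin{equation}\label{comm}
|\mean{V\zeta|(xX-Xx)\zeta}|\le2(e_1+e_2).
\end{equation}

{\em Lower bound.} We have $[J_{ij},a^\dagger_{ul}]=\delta_{jl}a^\dagger_{ui}$. The resolvent identity then gives $[X_{ij},a^\dagger_{ul}]=-z^{-1}\sum_{i'}X_{ii'}a^\dagger_{ui'}X_{lj}$. Setting $l=j$ and summing,
\begin{equation}\label{resolvent}
\sum_ja^\dagger_{uj}X_{ij}=\sum_jX_{ij}a^\dagger_{uj}\,(\id+\beta\bar X).
\end{equation}
Let $\alpha$ and $b$ be the matrices with entries $a^\dagger_{ui}$ and $b_{ui}$, acting on the input, so that $x=(\alpha+b)/\sqrt{vd'}$. Equation~(\ref{resolvent}) says that
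\begin{equation}\label{exact}
(xX-Xx)\zeta=\beta\,\frac{X\alpha\bar X\zeta}{\sqrt{vd'}} .
\end{equation}
We show that the vector multiplying $\beta$ is close to $V\zeta$.

For any $G'$, the commutation relations give $\|\alpha(G'\otimes\phi)\|^2/d'=\|G'\|^2+\mean{G'|N_a|G'}/N$. With $G'=(\id-\bar X)G$ and Eq.~(\ref{Xbar}), this yields
\begin{equation}\label{step1}
\|\alpha(\id-\bar X)\zeta\|^2/d'\le1/50 .
\end{equation}
Next let $\Theta=\sum_{u,i,j}a_{ui}X_{ij}a^\dagger_{uj}$, so that $\mean{\alpha\zeta|X|\alpha\zeta}=\mean\Theta/r$. Multiply Eq.~(\ref{resolvent}) on the left by $a_{ui}$ and sum over $u$ and $i$. Using $\sum_ua_{ui}a^\dagger_{uj}=d'\delta_{ij}+J_{ji}$ and $JX=z(\id-X)$, we find
\begin{equation*}
\Theta\,(\id+\beta\bar X)=N\bar X+zr(\id-\bar X).
\end{equation*}
Thus $\Theta$ is a function of $\bar X$, and $\Theta\ge N\bar X/(1+\beta)$. By Eq.~(\ref{Xbar}), $\mean\Theta\ge0.99\,N$. Since $(\id-X)^2\le\id-X$,
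\begin{equation}\label{step2}
\|(\id-X)\alpha\zeta\|^2/d'\le1+\frac{\mean{N_a}-\mean\Theta}{N}\le1/50 .
\end{equation}
Finally, $\|b\zeta\|^2/d'=\mean{N_b}/N\le1/100$. As $v\ge1$, Eqs.~(\ref{step1}) and~(\ref{step2}) give
\begin{equation*}
\left\|\frac{X\alpha\bar X\zeta}{\sqrt{vd'}}-V\zeta\right\|\le\frac{2}{\sqrt{50}}+\frac1{10}+e_2<\frac12 .
\end{equation*}
The vector $V\zeta$ has unit norm. By Eq.~(\ref{exact}), the left-hand side of Eq.~(\ref{comm}) is then at least $\beta/2$. Hence $e_1+e_2\ge\beta/4$, which is the claim.

\subsection*{From memory to degree (Lemma~\ref{Ldeg})}

Put $p=q+1$ and $\nu=p^2/(\omega^2N)$. Recall that $N=r^2K$ and $t\le K^{1/4}$. For $K\ge3$,
\begin{equation}\label{sizes}
p\le tq_0\le2r^2t\log K,\qquad\nu\lesssim r^2t\,K^{-1/4}\log^2K .
\end{equation}
In particular $p/N$, $\nu/N$ and $r^2t/N$ are as small as we wish when $K_0$ is large.

{\em Construction.} Let $B_c(g)$ be the map $\tau\mapsto(Y_c-x)(\tau\otimes\phi)$ on $\C^D$. We select its small singular values with a band-limited filter:
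\begin{equation*}
S(y)=\left[\frac{\sin(y/\omega)}{y/\omega}\right]^p,\qquad F_c(g)=S\big(|B_c(g)|\big),\qquad\tilde G=\big(\overline{h_c}\otimes F_c\big)_c .
\end{equation*}
Here the $D\times D$ matrix $F_c$ is regarded as a vector, with the Frobenius norm. We set $G=\tilde G/\|\tilde G\|$ and $Y=\bigoplus_cY_c$, where $Y_c$ acts on the row index of $F_c$. The conjugate $\overline{h_c}$ supplies the correct statistical weight and is annihilated by every $a_{ui}$.

By Markov's inequality and Eq.~(\ref{eps}), $B_c(g)$ has a singular value at most $\omega$ with probability at least $1/2$. For $|y|\le\omega$ we have $S(y)^2\ge(\sin1)^{2p}\ge2^{-p}$. Therefore
\begin{equation}\label{normG}
\|\tilde G\|^2\ge2^{-p-1}=4^{-p}D .
\end{equation}

{\em The errors.} For $y\ge4\omega$ we have $y^2S(y)^2\le16\omega^2\,16^{-p}$. Hence $\|B_cF_c\|^2\le16\omega^2(\|F_c\|^2+16^{-p}D)$. With Eq.~(\ref{normG}), this gives $e_1^2\le16\omega^2(1+4^{-p})\le25\omega^2$.

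Since $\|F_c\|^2\le D$, the probability measure $\|G(g)\|^2d\gamma$ has density at most $4^p$ with respect to the prior of $g$. The function $\varrho=\|x-V\|/\sqrt r$ is $r^{-1/2}$ times the distance from $x$ to the set of isometries. It is thus $N^{-1/2}$-Lipschitz in the standard Gaussian matrix $g/\sqrt v$. By Eq.~(\ref{flat}) and Gaussian concentration, $(\E\varrho^{2p})^{1/p}\lesssim(r^2+p)/N$ under the prior. H\"older's inequality and Eq.~(\ref{sizes}) now give
\begin{equation*}
e_2^2\le\big(4^p\,\E\varrho^{2p}\big)^{1/p}\lesssim\frac{t\log K}{K}\le\frac{K^{-1/4}\log K}{t^2},
\end{equation*}
so $e_2\le\omega$ for large $K_0$.

{\em Derivatives of the filter.} Label the entries of $g$ by a single index $\mu$. Let $\partial^lF$ be the collection of the derivatives of $F$ in the $g_\mu$, over all ordered $l$-tuples of indices, and define $\bar\partial^lF$ likewise with the $\bar g_\mu$. We claim that at every $g$,
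\begin{equation}\label{deriv}
\|\partial^lF_c\|^2=\|\bar\partial^lF_c\|^2\le D\nu^l .
\end{equation}
The equality holds because $F_c$ is Hermitian. For the inequality, consider
\begin{equation*}
H=\begin{pmatrix}0&B_c^\dagger\\B_c&0\end{pmatrix}\quad\mbox{on }\ \C^D\otimes\big[\C\ket0\oplus(\C^d\otimes\C^r)\big].
\end{equation*}
As $S$ is even, $F_c$ is the upper left block of $S(H)$. Moreover, $S$ is the Fourier transform of a probability measure on $[-p/\omega,p/\omega]$, so $S(H)$ is an average of unitaries $\e^{i\theta H}$ with $|\theta|\le p/\omega$. The operator $H$ is affine in $g$ and $\bar g$, with
\begin{equation*}
L_\mu\equiv\frac{\partial H}{\partial\bar g_\mu}=-\frac{\id\otimes|0\rangle\langle\mu|}{\sqrt{vN}},\qquad\sum_\mu L_\mu^\dagger L_\mu\le\frac{\id}{N}.
\end{equation*}
(The sum in the opposite order is larger by a factor $N$. A related imbalance between row and column variances is used in Ref.~\cite{yuhao} to bound a norm.) By Duhamel's formula, an $l$th derivative of $\e^{i\theta H}$ in $\bar g$ is a sum of $l!$ integrals over simplices of volume $|\theta|^l/l!$. Each integrand is a product of $l$ operators $L_\mu$ interleaved with unitaries. Apply it to a unit vector and sum the squared norms over the indices, starting from the leftmost. The sum is at most $N^{-l}$. By the triangle inequality, $\|\bar\partial^l\e^{i\theta H}\psi\|\le(|\theta|/\sqrt N)^l\le\nu^{l/2}$ for every unit vector $\psi$. Averaging over $\theta$ and summing the squares over a basis of $\C^D\otimes\ket0$ proves Eq.~(\ref{deriv}).

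{\em The degrees.} All derivatives of $G$ are square integrable, by Eq.~(\ref{negbin}) and the boundedness of the derivatives of the $F_c$. By Jensen's inequality, for every $l\ge1$,
\begin{equation*}
\|\partial^lG\|^2=\mean{N_a(N_a-1)\cdots(N_a-l+1)}\ge\big(\max\{0,\mean{N_a}-l\}\big)^l .
\end{equation*}
That is, $\mean{N_a}\le l+\|\partial^lG\|^{2/l}$, and similarly for $N_b$ and $\bar\partial$.

Derivatives in $g$ act only on the $F_c$. Hence $\|\partial^lG\|^2\le4^p\nu^l$, by Eqs.~(\ref{normG}) and~(\ref{deriv}). Take $l=\lceil32p/\log K\rceil\le65\,r^2t$, for which $4^{p/l}\le K^{1/16}$. By Eq.~(\ref{sizes}), for large $K_0$,
\begin{equation*}
\mean{N_a}\le65\,r^2t+K^{1/16}\nu\le66\,r^2t\le N/100 .
\end{equation*}

Derivatives in $\bar g$ act on both factors. Equation~(\ref{negbin}) gives $\|\partial^lh\|^2\le[\kappa v(N+p)]^l$ for $l\le p$. By the Leibniz rule and Eq.~(\ref{deriv}),
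\begin{equation*}
\|\bar\partial^p\tilde G\|\le\sqrt D\,\big(\sqrt{\kappa v(N+p)}+\sqrt\nu\,\big)^p .
\end{equation*}
With Eq.~(\ref{normG}) we obtain $\mean{N_b}\le p+8\kappa v(N+p)+8\nu$. Since $8\kappa v<0.009$, this is at most $N/100$ for large $K_0$, and the lemma is proved.

\subsection*{Equation~(\ref{low1}) for small $d/r$}

Suppose that $K<K_0$, and let $r'=\lfloor d/(K_0+1)\rfloor$. If $r'\ge1$, then $r/[2(K_0+1)]\le r'\le r$ and $(d-r')/r'\ge K_0$. The bound already proved for states of rank at most $r'$ then gives Eq.~(\ref{low1}).

If $r'=0$, then $r\le d\le K_0+1$, and it suffices to show that $R(n,q)\gtrsim n^{-1/2}$. Take the two pure states $\cos\theta\ket0\pm\sin\theta\ket1$ with $\sin2\theta=1/(4\sqrt{2n})$, and consider both ways of labeling them. The two training sets are at trace distance $\sqrt{1-\cos^{4n}2\theta}\le1/4$. Their effective measurements therefore satisfy $\|E-E'\|_\infty\le1/4$. The two losses add up to
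\begin{equation*}
\ell_\Gamma(E)+\ell_{-\Gamma}(E')=\|\Gamma\|_1-\tr[\Gamma(E-E')]\ge\tfrac34\|\Gamma\|_1=\tfrac32\sin2\theta ,
\end{equation*}
so one of them is $\gtrsim n^{-1/2}$.

\end{document}
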